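# Condensation of degrees on spread-out lattices: first-order transitions in every dimension $d\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erdős–Rényi random graphs that are biased by the number of nodes with degrees in a given interval can condense through a first-order transition. We show that this transition does not require edges of unbounded length. Consider bond percolation on $\mathbb Z^d$ with edges of length at most $R$, fixed mean degree, and the same bias. For every $d\ge2$ and every condensation point of the Erdős–Rényi ensemble, we prove that the lattice ensemble has a first-order transition nearby once $R$ is large but finite. When exactly two mean-field phases coexist, the jump tends to its mean-field value as $R\to\infty$, and the second moment of the eigenvalue distribution is also discontinuous. The percolation probability is then discontinuous if its two mean-field values differ, and the Ising magnetization is discontinuous at temperatures between the two mean-field critical temperatures. The proof is a version of Pirogov–Sinai theory in which an entropy inequality replaces the cluster expansion.

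## I. Introduction

Random graphs are the standard setting for asking how the structure of a network affects the systems defined on it. The Erdős–Rényi (ER) model is the most tractable example, because any node may be joined to any other. The same feature leaves open which of its phase transitions belong to networks embedded in space.

Metz and Pérez Castillo [1] found that ER graphs undergo a first-order transition when they are weighted by the number of degrees in an interval $[a,b]$. They called it *condensation of degrees*. Guzmán-González, Pérez Castillo and Metz [2] then used the replica method and simulations to study its consequences. They found jumps in the magnetization of the Ising model and in the eigenvalue distribution, and a region where percolation becomes discontinuous. Both works concern the complete graph.

The natural finite-dimensional counterpart of the ER model is spread-out percolation [3], in which only sites of $\mathbb Z^d$ within distance $R$ may be joined. As in the Lebowitz–Penrose theory [4], its free energy tends to the mean-field one when $R\to\infty$. This does not give a transition at any finite $R$. In one dimension the free energy is analytic for every $R$, by the transfer-matrix method.

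Proofs that a first-order transition survives at finite range have mainly followed two routes. One uses reflection positivity [5], which requires special couplings. The other is Pirogov–Sinai theory [6,7], which was carried out for Kac interactions in a particle model [8] and in the Potts model [9]. That route needs detailed control of each phase, supplied by a convergent expansion or decay of correlations [8–10], or by an interaction that saturates [11]. In the present problem the variables are edges, and edges that share a node remain strongly dependent however large $R$ is.

Here we prove that every condensation transition of the ER ensemble persists in every dimension $d\ge2$, at large finite range. The mean degree, the interval and the sign of the bias are arbitrary, and the maxima of the mean-field free energy may be degenerate. When there are exactly two maxima, we identify the graph on both sides of the transition and establish the induced discontinuities in percolation, magnetization and spectrum.

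The main idea is to avoid analyzing the individual phases. For each phase we apply the weakest external field that makes it dominant. An entropy inequality for the resulting equilibrium state then determines the partition function of any region, up to a small multiple of its surface. A contour argument shows that one of these fields must be zero.

Section II defines the ensemble and states the main theorem. Section III treats percolation and the Ising model, Section IV the spectrum, and Section V the remaining questions. The proofs are in three appendices.

## II. Condensation of degrees at finite range

Fix $c>0$. Two sites $v,v'\in\mathbb Z^d$ are *neighbors* if $0<|v-v'|\le R$, and $D$ is the number of neighbors of a site. Join each pair of neighbors independently with probability $p=c/D$, and let $K_v$ be the degree of $v$.

Let $f:\{0,1,\dots\}\to[0,1]$ be any function, and put $w(k)=e^{yf(k)}$. The choice made in [1,2] is the indicator $f=I_{[a,b]}$. The constrained ensemble in a cube $\Lambda$ reweights each graph by $\prod_v w(K_v)$. Its cumulant generating function is
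$$
\mathcal G_R(y)=\lim_{\Lambda\uparrow\mathbb Z^d}\frac1{|\Lambda|}\ln\Big\langle\prod_{v\in\Lambda}w(K_v)\Big\rangle .\tag{1}
$$

This is a lattice system with finitely many values per site and a finite-range interaction, so the standard thermodynamic formalism applies [12, Ch. 6]. The limit exists, is convex, and does not depend on boundary conditions. By a *state* we mean a translation-invariant Gibbs measure. In any state, $\langle f(K_0)\rangle$ lies between the one-sided derivatives $\mathcal G_R'(y-)$ and $\mathcal G_R'(y+)$.

For ER graphs the corresponding function is [1,2]
$$
\mathcal G(y)=\max_{\mu\ge0}\mathcal F_y(\mu),\qquad
\mathcal F_y(\mu)=\ln\mathcal W(c\mu)-\frac c2(1+\mu^2),\qquad
\mathcal W(t)=\sum_{k\ge0}w(k)\frac{t^k}{k!}.\tag{2}
$$
The function $\mathcal F_y$ is analytic, increases at $0$ and tends to $-\infty$. It therefore has finitely many maximizers $\mu_\alpha>0$, which we call *phases*. Each satisfies $\mathcal W'(c\mu_\alpha)=\mu_\alpha\mathcal W(c\mu_\alpha)$ and defines a degree distribution
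$$
p_\alpha(k)=\frac{w(k)(c\mu_\alpha)^k}{k!\,\mathcal W(c\mu_\alpha)},\qquad
\sum_k k\,p_\alpha(k)=c\mu_\alpha^2,\qquad
F_\alpha=\sum_kf(k)\,p_\alpha(k).\tag{3}
$$
The one-sided derivatives of $\mathcal G$ are $\min_\alpha F_\alpha$ and $\max_\alpha F_\alpha$. A *condensation point* is a value $y_0$ at which they differ.

Let $\mathbb T_\alpha$ be the Galton–Watson tree whose root has offspring law $p_\alpha$ and whose other nodes have $k$ children with probability $(k+1)p_\alpha(k+1)/(c\mu_\alpha^2)$. Let $\lambda_\alpha$ be the mean of the latter law.

The *$r$-ball* of a node is the rooted graph formed by the edges with an endpoint at graph distance less than $r$ from it. *Local convergence* means convergence in law of the $r$-ball of the origin, for every $r$.

**Theorem 1.** *Let $d\ge2$, and let $y_0$ be a condensation point.*

*(i) There are points $y_R\to y_0$ such that*
$$\liminf_{R\to\infty}\,[\mathcal G_R'(y_R+)-\mathcal G_R'(y_R-)]>0 .$$
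*In particular, there is a first-order transition for every sufficiently large finite $R$.*

*(ii) Suppose that there are exactly two phases at $y_0$, labelled so that $F_-<F_+$. Then $y_R$ can be chosen so that $\mathcal G_R'(y_R\pm)\to F_\pm$. Moreover, if $y(R)\to y_0$ and $\pm(y(R)-y_R)>0$, then every sequence of states at $y(R)$ converges locally to $\mathbb T_\pm$.*

We write $\lim_\pm$ for a limit along any sequence $y(R)$ as in (ii).

The hypothesis of (ii) can be checked by hand for $f=I_{[a,b]}$, with any integers $0\le a\le b$ and large $c$. In this case
$$
e^{\mathcal F_y(\mu)}=e^{-c(1-\mu)^2/2}+(e^y-1)\,e^{-c(1+\mu^2)/2}\sum_{k=a}^b\frac{(c\mu)^k}{k!}.\tag{4}
$$
Let $y$ range over the values for which the maximum of the second term lies in $[1/2,2]$. The first term and its first two derivatives are exponentially small in $c$ for $\mu\le1/2$. The same is true of the second term for $\mu\ge1/2$. In the variable $s=\mu\sqrt c$, the second term approaches a multiple of $s^be^{-s^2/2}$, together with its derivatives.

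There is consequently a unique maximizer on each side of $1/2$, and the two heights cross at some $y_0$. As $c\to\infty$,
$$
F_-\to0,\qquad \lambda_-/c\to1,\qquad p_+(b)\to1,\qquad \lambda_+\to\max(b-1,0).\tag{5}
$$

## III. Percolation and the Ising model on constrained graphs

### A. Model definitions

Draw a graph from a state and keep each edge independently with probability $t\in(0,1]$. Let $\theta_R(y,t)$ be the supremum, over states at $y$, of the probability that the origin lies in an infinite cluster. The case $t=1$ is percolation of the graph itself. Let $\theta_\alpha(t)$ be the corresponding probability for the root of $\mathbb T_\alpha$. It is continuous in $t$, and it is positive exactly when $t\lambda_\alpha>1$.

Next place Ising spins on the graph, with coupling $J>0$ along its edges and inverse temperature $\beta$. The graph is quenched. Let $m_R(y)$ be the supremum, over states at $y$, of the average magnetization at the origin with plus boundary conditions. Let $m_\alpha$ be the same quantity for $\mathbb T_\alpha$. It vanishes when $\lambda_\alpha\tanh\beta J<1$ [13].

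### B. Results

**Theorem 2.** *Under the assumptions of Theorem 1(ii), for fixed $t$ and $\beta$,*
$$
\lim\nolimits_\pm\theta_R(y,t)=\theta_\pm(t),\tag{6}
$$
$$
\theta_\pm(\tanh\beta J)\le\liminf\nolimits_\pm m_R(y)\le\limsup\nolimits_\pm m_R(y)\le m_\pm .\tag{7}
$$
*Consequently, for all large finite $R$:*

- *$\theta_R(\cdot,t)$ is discontinuous at $y_R$ if $\theta_+(t)\ne\theta_-(t)$;*
- *$m_R$ is discontinuous at $y_R$ if $\tanh\beta J$ lies strictly between $1/\lambda_+$ and $1/\lambda_-$.*

The last two statements follow because $y(R)$ may be taken arbitrarily close to $y_R$. The threshold $\lambda_\alpha\tanh\beta J=1$ is the critical condition obtained in [2].

For example, take the interval $[1,3]$ studied in [2], with large $c$. By Eq. (5), the magnetization jumps whenever $2/c<\tanh\beta J<1/3$. For $b\le1$ and large $c$, the percolation probability of the graph jumps.

## IV. Spectral properties

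The eigenvalue distribution $\rho$ of a state is the expected spectral measure of the adjacency operator at the origin. Let $\rho_\alpha$ be the same measure for $\mathbb T_\alpha$. This is the distribution described by the self-consistent equations of [2].

**Theorem 3.** *Under the assumptions of Theorem 1(ii), for any choice of states, $\lim_\pm\rho=\rho_\pm$ weakly, and*
$$
\lim\nolimits_\pm\int E^2\,\rho(dE)=c\mu_\pm^2 .\tag{8}
$$
*Since $\mu_+\ne\mu_-$, the second moment is discontinuous at $y_R$ for all large finite $R$.*

*Proof.* Local convergence to a Galton–Watson tree whose degrees have finite variance implies convergence of the resolvent at the root [14]. This gives the weak convergence. The second moment equals $\langle K_0\rangle$. Given all other edges, an edge is present with probability at most a constant times $p$. Thus $K_0$ is uniformly integrable, and Eq. (8) follows from Eq. (3). ∎

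## V. Final remarks

We have shown that condensation of degrees occurs at large finite range in all dimensions $d\ge2$. At two-phase points it carries with it the discontinuities described in Theorems 2 and 3.

Appendix B uses only the properties of the coarse-grained model listed in Lemma 1. These are estimates of large-deviation accuracy, with no information about fluctuations inside a phase. We therefore expect the argument to be useful for other mean-field transitions.

Two questions remain. First, we need $R$ large, so the nearest-neighbor lattice is not covered. Second, on the disordered side we prove that the percolation probability and the magnetization tend to zero as $R\to\infty$. This suffices for the discontinuities, but we have not proved that they vanish exactly at finite $R$.

## Appendix A: Coarse graining

Fix any $y_0$. The index $\alpha$ runs over its phases, and $u_\alpha=\mu_\alpha^2$. The letter $C$ denotes constants that depend only on $d,c,f,y_0$.

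### 1. The mean-field cost

At $y=y_0$, define $h(u)=u\ln u-u+1$ and
$$
g(k)=\inf_{t>0}[\ln\mathcal W(t)-k\ln t]+k\ln k-k,\qquad
\Phi(u)=\mathcal G(y_0)+\frac c2h(u)-g(cu).
$$
The function $g$ is bounded by $|y_0|$, continuous on $[0,\infty)$ and smooth on $(0,\infty)$.

Choosing $t=c\mu$ gives $\Phi(\mu^2)\ge\mathcal G(y_0)-\mathcal F_{y_0}(\mu)$, with equality at stationary points of $\mathcal F_{y_0}$. Hence $\Phi\ge0$, and its zeros are exactly the $u_\alpha$. Comparing the behavior at these zeros and at infinity, we get
$$
\Phi(u)\le Ch(u/u_\alpha),\qquad h(u/u_\alpha)\le C(1+\Phi(u)).\tag{A1}
$$

If $L$ balls are thrown independently into $N$ urns, with occupation numbers $k_v$, then
$$
\Big\langle\prod_v w(k_v)\Big\rangle=\frac{L!}{N^L}\,[t^L]\,\mathcal W(t)^N=e^{Ng(L/N)+o(N)}.\tag{A2}
$$
This follows from Stirling's formula and the local limit theorem. It is uniform for bounded $L/N$, since one ball changes the logarithm by at most $|y_0|$.

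### 2. Cells, boxes and spins

Let $q$ be a large integer. Divide $\mathbb Z^d$ into cubic *cells* of side $\lfloor R/(2q\sqrt d)\rfloor$, each with $N$ sites. Group the cells into cubic *boxes* of $q^d$ cells, each with $n=q^dN$ sites. Distinct sites in equal or touching boxes are neighbors. Neighbors lie at most $r_0\le C$ boxes apart.

A pair $e=\{i,j\}$ of distinct cells is *full* if every site of $i$ is a neighbor of every site of $j$. The other pairs that can carry edges, including those with $i=j$, are *partial*. Each cell belongs to $M\asymp q^d$ full pairs, and $pNM=c+O(1/q)$.

The *spin* of a pair is $s_e=(m_e,\xi_e)$, defined as follows.

- For a full pair, $m_e$ counts the single-edge components of the bipartite graph between the two cells, and $\xi_e$ is the set of its other edges.
- For a partial pair, $m_e=0$ and $\xi_e$ is the set of all its edges.

The configuration $s^\alpha$ has all $\xi_e$ empty, and $m_e=m^\alpha=\lfloor u_\alpha pN^2\rfloor$ on full pairs.

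Without the bias, the spins are independent, with laws $P_e$. Given the spins, the endpoints in $i$ of the $m_e$ single edges form a uniform $m_e$-subset of the sites untouched by $\xi_e$. These subsets are independent for all $i$ and $e$. With the bias, the spins therefore have the exact finite-range weight
$$
\prod_eP_e(s_e)\prod_i\mathcal Z_i,\qquad
\mathcal Z_i=\Big\langle\prod_{v\in i}w(K_v)\,\Big|\,(s_e)_{e\ni i}\Big\rangle .\tag{A3}
$$
Given the spins, the degrees in different cells remain independent.

Put $u_e=m_e/(pN^2)$. For a cell $i$, a bar denotes the average over its $M$ full pairs. Let $\omega_i=\overline{h(u)}-h(\bar u)\ge0$, and let $\xi_i$ count the endpoints in $i$ of edges in the sets $\xi_e$. Define
$$
E_i=\Phi(\bar u)+\frac c2\omega_i+\frac{\xi_i}N,\qquad
\Delta_{\alpha,i}=\overline{h(m_e/m^\alpha)}+\frac{\xi_i}N .
$$
Let $E(B)$ and $\Delta_\alpha(B)$ be their averages over the cells of a box $B$. Both are nonnegative. Resetting any spins to $s^\alpha$ cannot increase $\Delta_\alpha$, and resetting all of them makes it zero.

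### 3. The effective model

**Lemma 1.** *Let $\epsilon>0$. Take $q$ large, then $R$ large, and let $|y-y_0|\le1/q$. Up to a constant factor, the weight (A3) is*
$$\prod_e\nu_e(s_e)\,e^{-\sum_BH(B)},$$
*where the $\nu_e$ are probability measures independent of $y$, and $H(B)$ depends only on the pairs meeting $B$. The logarithm of the constant factor is at most $\epsilon n$ per box in absolute value. For all $\alpha$ and $B$:*

*(a) $\prod_{e\text{ meeting }B}\nu_e(s^\alpha_e)\ge e^{-\epsilon n}$.*

*(b) $\tfrac12E(B)-\epsilon\le H(B)/n\le C\Delta_\alpha(B)+\epsilon$, and $\Delta_\alpha(B)\le C(1+E(B))$.*

*(c) $\Delta_\alpha(B)+\Delta_{\alpha'}(B')>2\delta_0$ if $\alpha\ne\alpha'$ and $B,B'$ are equal or touch. Here $\delta_0>0$ does not depend on $q$ or $R$.*

*(d) For each $\delta>0$ there is $\tau(\delta)>0$, independent of $q$, such that for large $R$ the bound $E(B)\le\tau(\delta)$ implies $\min_\alpha\Delta_\alpha(B)\le\delta$.*

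*Proof.* Here $o(1)$ refers to $R\to\infty$ followed by $q\to\infty$.

*The cell factor.* Generate the uniform subsets in cell $i$ by throwing $m_e$ independent balls for each $e$. Then relocate every ball that hits an earlier ball of the same pair or a site touched by $\xi_e$. If $L'$ balls are relocated, the relocations and the $\xi$-edges change $\ln\prod w$ by at most $|y|(2L'+\xi_i)$.

Reweight the independent throws by $\prod w$. Given the other balls, each ball then has density at most $e^{2|y|}$ relative to the uniform law. Given the earlier balls, it is thus relocated with probability at most $C(m_e+|\xi_e|)/N$. Since $m_e\le N$, both $\langle L'\rangle$ and $\ln\langle e^{2|y|L'}\rangle$ are at most $C(\sum_em_e^2/N+\xi_i)$.

Moreover $u_e\le1/(pN)$, which gives
$$\sum_em_e^2/N\le CN\,\frac{1+\overline{h(u)}}{\ln q}.$$
We now apply Eq. (A2), using Jensen's inequality for the lower bound and the boundedness of $g$ and $\ln w$ when $\bar u$ is large. The result is
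$$
|\ln\mathcal Z_i-Ng(c\bar u)|\le C_*\xi_i+o(1)\,N\big(1+\overline{h(u)}\big).\tag{A4}
$$

*The reference measures.* Put $A=C_*+1$ and
$$
H(B)=\sum_{i\subset B}\Big[N\mathcal G(y_0)-\ln\mathcal Z_i+\tfrac12pN^2M\,\overline{h(u)}+A\xi_i\Big].
$$
Let $\tilde\nu_e=P_e\exp[pN^2h(u_e)+2A|\xi_e|]$, omitting the $h$ term for partial pairs. Let $\nu_e$ be its normalization. This reproduces the weight (A3), up to the factor $e^{N\mathcal G(y_0)}$ per cell, which we divide out throughout, and up to the normalizations.

Write $x=p/(1-p)$. For a full pair,
$$
P_e(m,\xi)\le e^{-pN^2}\frac{(xN^2)^m}{m!}\,x^{|\xi|}\le Ce^{-pN^2h(u_e)}x^{|\xi|}.
$$
Every component of $\xi$ has at least two edges, and there are at most $2N(CN)^k$ connected subgraphs with $k$ edges. Since $Nx\le C/M$, the total mass of $\tilde\nu_e$ is at most $\exp[CN/M^2+O(\ln N)]$.

On the other hand, $P_e(m,\emptyset)=(1-p)^{N^2}x^m\binom Nm^2m!$. Stirling's formula gives $\tilde\nu_e(s_e^\alpha)\ge\exp[-CN/M^2-O(\ln N)]$.

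The partial pairs at a cell carry $O(N/q)$ edges on average, and they contribute $O(N/q)$ to either logarithm. Summing over pairs proves (a) and the bound on the normalizations.

*The remaining properties.* Since $\overline{h(u)}\le C(1+E_i)$, Eq. (A4) gives $\frac12E-\epsilon\le H/n\le CE+\epsilon/2$. Up to a rounding error $o(1)(1+E_i)$,
$$
\Delta_{\alpha,i}=h(\bar u/u_\alpha)+\omega_i/u_\alpha+\xi_i/N.\tag{A5}
$$
Together with Eq. (A1), this proves (b).

For $\alpha\ne\alpha'$ and every $m$,
$$
h(m/m^\alpha)+h(m/m^{\alpha'})\ge1/C.\tag{A6}
$$
Sum this over the full pairs joining $B$ to $B'$. Since $M\le Cq^d$, we obtain (c).

For (d), give each cell the label that minimizes $\Delta_{\alpha,i}$. By Eq. (A5), this minimum is at most $\delta'+C_{\delta'}E_i$ for any fixed $\delta'>0$. By Eq. (A6), the fraction of pairs of cells in $B$ with different labels is at most $C(\delta'+C_{\delta'}E(B))$. Hence one label $\alpha$ is carried by all but that fraction of the cells. On the other cells use $\Delta_{\alpha,i}\le C(1+E_i)$. Choosing first $\delta'$ and then $\tau$ small proves (d). ∎

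Parts (a) and (b) give $|\mathcal G_R(y)-\mathcal G(y_0)|\le C\epsilon$. As $y_0$ is arbitrary, $\mathcal G_R\to\mathcal G$ pointwise.

## Appendix B: Existence of a stable phase

The contour geometry and the separation of small from large contours follow [6,7]. Choosing a cheap cut by averaging is De Giorgi's slicing argument. Lemma 3 takes the place of the cluster expansion.

### 1. Blocks

Group the boxes into cubic *blocks* of $T^d$ boxes. The parameters are chosen in this order: $\delta\le\delta_0$ small, $\kappa$ small, $T$ large, $q$ large, $R$ large. Put
$$
\zeta=\kappa^{1+1/d},\qquad \eta=\zeta nT^{d-1},\qquad \Theta=\tfrac12\,3^{-d}\kappa nT^{d-1},
$$
and take $\epsilon\le\zeta^3/T$ in Lemma 1. Then $\epsilon nT^d\le\zeta^2\eta$. The ratio $\eta/\Theta$ is as small as we wish, and $\eta\to\infty$ with $R$.

A box has *label* $\alpha$ if $\Delta_\alpha(B)\le\delta$. By Lemma 1(c), touching labelled boxes have the same label. A block $Q$ is *good* if $\sum_{B\subset Q}E(B)\le\kappa T^{d-1}$, and *bad* otherwise. We write $H(Q)$ for the sum of $H$ over its boxes, and $\Delta_\alpha(Q)$ for the average of $\Delta_\alpha$.

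**Lemma 2.** *Most boxes of a good block carry one label $\alpha$, and $\Delta_\alpha(Q)\le\zeta$. We call such a block $\alpha$-good. Good blocks that share a face have the same label.*

*Proof.* At most $\kappa T^{d-1}/\tau(\delta)$ boxes are unlabelled. In a cubic grid, a set $S$ of at most half the vertices has at least $|S|^{(d-1)/d}/C$ boundary edges [15]. Apply this to the face-connected components of the labelled boxes. One component must contain all but a fraction
$$C(\kappa/\tau(\delta))^{d/(d-1)}+O(1/T)$$
of the boxes.

By Lemma 1(d), all but a further fraction $O(1/T)$ satisfy $\Delta_\alpha\le\zeta/2$. On the exceptional boxes use $\Delta_\alpha\le C(1+E)$. Since $d/(d-1)>1+1/d$, the average is at most $\zeta$.

For two good blocks sharing a face, apply the same argument to the cube halfway between them. Its large component meets both of theirs. ∎

Distances between blocks are measured in the maximum norm, and "connected" now allows contact at corners. For a finite set $V$ of blocks, let $\partial V$ be the blocks of $V$ that touch $V^c$.

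Call a pair of cells *free* if both cells lie in $V\setminus\partial V$. Fix all other spins to $s^\alpha$, and define
$$
Z_V^\alpha[\Psi]=\int\Psi\,e^{-\sum_{Q\in V}H(Q)}\prod_{e\text{ free}}d\nu_e,\qquad Z_V^\alpha=Z^\alpha_V[1].
$$
Let $\mathbb P_V^\alpha$ be the associated probability measure. Suppose that $V,V'$ are disjoint and that $\Psi,\Psi'\ge0$ are functions of their respective free spins. Fixing the spins along the common boundary and using Lemma 1(a) gives
$$
Z^\alpha_{V\cup V'}[\Psi\Psi']\ge e^{-\eta|\partial V|}\,Z_V^\alpha[\Psi]\,Z_{V'}^\alpha[\Psi'].\tag{B1}
$$

We shall also need to cut configurations. Given a set $X$ of blocks and an integer $t\in[T/4,T/2]$, *cutting at depth $t$* resets to $s^\alpha$ every spin with a cell within $T+t$ boxes of $X$.

After the cut, boxes within distance $T+t$ of $X$ have $H\le\epsilon n$. Boxes beyond distance $T+t+r_0$ are unaffected. The boxes in between have $H\le n(C\Delta_\alpha+\epsilon)$, with $\Delta_\alpha$ evaluated before the cut. Each box is of this last kind for at most $r_0$ values of $t$.

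Hence, on average over $t$, the energy of any set $W\subset X^c$ increases by at most
$$
CnT^{d-1}\sum_{Q\in W,\ \operatorname{dist}(Q,X)\le2}\big(\Delta_\alpha(Q)+\zeta\big).\tag{B2}
$$

### 2. The weakest stabilizing field

Let $U_\alpha(V)$ count the blocks of $V$ that are not $\alpha$-good. For $z\ge0$, let $\psi_\alpha(z)$ be the pressure per block of the energy $H+zU_\alpha$, relative to $\nu$. It is convex in $z$, and $\psi_\alpha(0)=\psi$ does not depend on $\alpha$. The lower bound on $H$ and the trial configuration $s^\alpha$ give $|\psi_\alpha(z)|\le C\epsilon nT^d$.

Define $z_\alpha$ to be the smallest minimizer of $\psi_\alpha(z)+\zeta z$ on $[0,\infty)$. Then
$$
z_\alpha\le\eta,\qquad \psi-z_\alpha\le\psi_\alpha(z_\alpha)\le\psi-\zeta z_\alpha.\tag{B3}
$$
We call the phase $\alpha$ *stable* if $z_\alpha=0$.

**Lemma 3.** *There is a constant $C_0$ such that, for every finite set $V$ of blocks and every $\alpha$,*
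$$
\big|\ln Z_V^\alpha[e^{-z_\alpha U_\alpha(V)}]-\psi_\alpha(z_\alpha)|V|\big|\le C_0\eta|\partial V| .
$$

*Proof.* By convexity, for $z>z_\alpha$ every equilibrium measure has density at most $\zeta$ of blocks that are not $\alpha$-good. Letting $z\downarrow z_\alpha$, we obtain an equilibrium measure $\pi$ at $z_\alpha$ with the same property. It is invariant under block translations, and
$$
\psi_\alpha(z_\alpha)=-\pi[H(Q)]-z_\alpha\pi[U_\alpha(Q)]-I,
$$
where $I\ge0$ is its relative entropy per block with respect to $\nu$. Thus $\pi[H(Q)]\le C\epsilon nT^d$. Lemmas 1(b) and 2 now give $\pi[\Delta_\alpha(Q)]\le C\zeta$.

Attach each spin to the block of its lexicographically first cell. The spins attached to $V$ have relative entropy at most $I|V|$, whatever the shape of $V$. To see this, expand by the chain rule in lexicographic order. Each conditional relative entropy can only increase if we condition on the entire past, and it then equals $I$. This is a standard relative of Shearer's inequality [16].

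Sample from $\pi$, cut with $X=V^c$, and use the resulting law in the finite-volume variational principle. Its relative entropy is at most $I|V|+\eta|\partial V|$, by Lemma 1(a). For a suitable depth, Eq. (B2) bounds the expected increase in energy by $C\eta|\partial V|$. The penalty changes by at most $Cz_\alpha|\partial V|$. This proves the lower bound.

For the upper bound, place $k$ separated copies of $V$ periodically in a cube $\Lambda$, with a fixed period. Let $V'$ be the rest of $\Lambda$, so that $|\partial V'|\le3^dk|\partial V|+o(k)$. Apply Eq. (B1), and use the lower bound for $V'$:
$$
\psi_\alpha(z_\alpha)|\Lambda|+o(k)\ge k\ln Z_V^\alpha[e^{-z_\alpha U_\alpha(V)}]+\psi_\alpha(z_\alpha)|V'|-C\eta k|\partial V| .
$$
Divide by $k$ and let $k\to\infty$. ∎

### 3. Contours

Suppose now that $V^c$ is connected, and consider a configuration under $\mathbb P_V^\alpha$. A *contour* $\gamma$ is a connected component of the set of blocks that are bad or touch a bad block. Its *fill* $\bar\gamma$ is its union with the finite components of $\gamma^c$. We have $\bar\gamma\subset V$ and $|\bar\gamma|\le|\gamma|^d$. A contour is *external* if it lies in the fill of no other contour. The *sea* is the complement of all fills.

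For $d\ge2$, each component $W$ of $\gamma^c$ has connected boundary $\partial W$ [12, Sec. 7.2 and App. B.15]. The blocks of $\partial W$ touch no bad block. By Lemma 2, all blocks of $W$ within distance two of $\gamma$ are therefore good, with a common label.

Paths can be rerouted around fills, so the sea is connected. All its blocks are then $\alpha$-good, and external contours have exterior label $\alpha$.

Let $\Gamma$ be a union of contours that can occur together as external contours, and let $\mathcal E_\Gamma$ be the event that they do. Write $\bar\Gamma$ for the union of their fills and $W=V\setminus\bar\Gamma$. Let $W_1,W_2,\dots$ be the finite components of $\Gamma^c$. Call a function *remote* if it depends only on pairs that meet blocks at distance at least three from $\bar\Gamma$.

**Lemma 4.** *For every remote function $\Psi\ge0$,*
$$
Z_V^\alpha[1_{\mathcal E_\Gamma}\Psi]\le e^{-(\Theta-C\eta)|\Gamma|}\,Z_W^\alpha[\Psi]\prod_j\max_{\alpha'}Z^{\alpha'}_{W_j}.
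$$

*Proof.* At least $3^{-d}|\Gamma|$ blocks of $\Gamma$ are bad. By Lemma 1(b), the energy of $\Gamma$ is at least $(\Theta-\eta)|\Gamma|$.

Cut with $X=\Gamma$, using in each component of $\Gamma^c$ its own label. By Lemma 2 and Eq. (B2), some depth increases the total energy of $W,W_1,W_2,\dots$ by at most $C\eta|\Gamma|$. The cut leaves $\Psi$ unchanged and produces a configuration with the required boundary condition in each region.

Fix the depth and the labels, for which there are at most $TC^{|\Gamma|}$ choices. Integrating over the discarded spins contributes at most $1$, since the $\nu_e$ are probability measures. Inserting the factors $\nu_e(s^{\alpha'}_e)$ for reset spins that are free in their regions costs at most $e^{\eta|\Gamma|}$. The remaining integral factorizes over the regions. ∎

### 4. The induction

**Proposition 5.** *For each $y$ with $|y-y_0|\le1/q$, at least one phase is stable. If $\alpha$ is stable and $V^c$ is connected, then*
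$$
\mathbb P_V^\alpha(\mathcal E_\Gamma)\le e^{-\Theta|\Gamma|/2}.\tag{B4}
$$

*Proof.* Put $\psi_*=\psi-\frac\zeta2\min_\alpha z_\alpha$, so that $|\psi_*|\le\eta$. We prove by induction on $|V|$ that
$$
Z_V^\alpha\le\exp\big[\psi_*|V|+(C_0+1)\eta|\partial V|\big]\tag{B5}
$$
for all $\alpha$ and all finite $V$ with connected complement. The empty set is trivial.

Fix $V$ and $\alpha$. Write $z=z_\alpha$, and let $\mathbb E$ denote expectation under $\mathbb P_V^\alpha$. Each $W_j$ in Lemma 4 is smaller than $V$ and has connected complement. Also $\sum_j|\partial W_j|\le3^d|\Gamma|$. The induction hypothesis gives
$$
Z_V^\alpha[1_{\mathcal E_\Gamma}\Psi]\le e^{-0.9\,\Theta|\Gamma|+\psi_*|\bar\Gamma|}\,Z_W^\alpha[\Psi].\tag{B6}
$$
By Lemma 3 and Eq. (B3), $Z^\alpha_{\bar\Gamma}\ge e^{(\psi-z)|\bar\Gamma|-C_0\eta|\Gamma|}$. Combining this with Eq. (B1), we find
$$
\mathbb E[1_{\mathcal E_\Gamma}\Psi]\le e^{-\Theta|\Gamma|/2+z|\bar\Gamma|}\,\mathbb E[\Psi].\tag{B7}
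$$

*Small contours.* Call $\gamma$ *small* if $z|\bar\gamma|\le1$, and *large* otherwise. For a small $\gamma$, consider paths that come from infinity, avoid all contours, and stop on first reaching distance four from $\bar\gamma$. Let $\Psi$ be the indicator that such a path exists.

This function is remote and equals $1$ on $\mathcal E_\gamma$. Whenever it equals $1$, the sea comes within distance four of $\gamma$. At most $C^k$ connected sets of size $k$ contain a given block, and $\Theta\to\infty$ with $R$. Summing Eq. (B7) therefore gives
$$
\mathbb E\sum_{\gamma\text{ small, external}}|\bar\gamma|\le\frac\zeta4\big(\mathbb E|\text{sea}\cap V|+|\partial V|\big).\tag{B8}
$$

*Large contours.* Now let $\Gamma$ be the random union of all large external contours, and $W=V\setminus\bar\Gamma$. The set $W$ contains the part of the sea in $V$. Its blocks that are not $\alpha$-good lie in the fills of small external contours. By Eq. (B8), the variable
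$$
S=z\big(\zeta|W|/4-U_\alpha(W)\big)
$$
has mean at least $-\eta|\partial V|$. Jensen's inequality gives $Z_V^\alpha\le e^{\eta|\partial V|}Z_V^\alpha[e^S]$.

Decompose according to $\Gamma$. The function $e^{-zU_\alpha(W)}$ is within a factor $e^{C\eta|\Gamma|}$ of a remote function. We may thus apply Eq. (B6), followed by Lemma 3 and Eq. (B3) in $W$. Since $\psi-\frac34\zeta z\le\psi_*-\frac14\zeta z$, we obtain
$$
Z_V^\alpha\le e^{\psi_*|V|+(C_0+1)\eta|\partial V|}\sum_\Gamma e^{-\zeta z|W|/4}\prod_{\gamma\subset\Gamma}e^{-\Theta|\gamma|/2}.\tag{B9}
$$

It remains to show that the sum is at most $1$. A large contour satisfies $z|\gamma|^d>1$, so
$$
\sum_{\gamma\ni0,\ \text{large}}e^{-\Theta|\gamma|/2}\le\min(1,z)\sum_{\gamma\ni0}|\gamma|^de^{-\Theta|\gamma|/2}\le1-e^{-\zeta z/4}.
$$
Each term in Eq. (B9) is a tiling of $V$ by single blocks, of weight $e^{-\zeta z/4}$, and by fills of large contours. By the last inequality, the possible tiles at the lexicographically first uncovered block have total weight at most $1$. Removing tiles one at a time bounds the sum by $1$. This proves Eq. (B5).

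On large cubes, Eq. (B5) gives $\psi\le\psi_*$. Hence $\min_\alpha z_\alpha=0$. Finally, Eq. (B4) is Eq. (B7) with $z=0$ and $\Psi=1$. ∎

## Appendix C: Structure of the phases

### 1. Local neighborhoods

We regard $\mathbb P_V^\alpha$ as a measure on graphs, by sampling the graph given the spins. On free pairs it has the conditional probabilities of the constrained ensemble.

Fix $r$ and $\epsilon_0>0$ before choosing $\delta$. A box is *$\alpha$-regular* if the $r$-ball of a uniformly chosen site in it has law within $\epsilon_0$, in total variation, of the $r$-ball of $\mathbb T_\alpha$. A box is *deep* if all boxes within distance $rr_0$ are labelled. A block is *flawed* if it contains a deep box that is not regular for its label.

**Lemma 6.** *If $\delta$ is small enough, the probability that $j$ given blocks are all flawed is at most $\chi^j$, where $\chi\to0$ as $R\to\infty$. This holds in every state with $|y-y_0|\le1/q$. It also holds under $\mathbb P_V^\alpha$ for blocks at distance at least three from $V^c$.*

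*Proof.* *Degrees.* Condition on the spins, and consider a cell with $\Delta_{\alpha,i}\le\sqrt\delta$. Fix a degree $k_0$. Apply Eq. (A4) to $w$ and to $w(k)e^{s1_{\{k=k_0\}}}$, where $|s|\le1$, and let $g_s$ be the corresponding function $g$.

The logarithmic moment generating function of the number of sites of degree $k_0$, divided by $N$, is then close to $g_s(cu_\alpha)-g(cu_\alpha)$. The error is arbitrarily small for small $\delta$ and large $q,R$. The derivative of this function at $s=0$ is $p_\alpha(k_0)$.

By Chernoff's bound, the empirical degree law of the cell is thus as close to $p_\alpha$ as we wish, except with probability exponentially small in $N$. These failures are conditionally independent in different cells. In a labelled box, all but a fraction $\sqrt\delta$ of the cells are of the kind considered.

*Trees.* We use a second-moment identity in the style of Stein's method [17]. Let $\mathcal T$ be a rooted tree of depth at most $r$, with $\ell$ edges. Let $Y$ count the sites of a box $B$ whose $r$-ball is $\mathcal T$. Deleting the edges of this ball shows that, for any function $\Psi$ of the graph $G$,
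$$
\mathbb E[Y\Psi(G)]=\frac{x^\ell}{|\mathrm{Aut}\,\mathcal T|}\sum_\iota\mathbb E\big[\Omega_\iota\,\Psi(G\cup\iota\mathcal T)\big].\tag{C1}
$$
Here $\iota$ runs over injective embeddings along pairs of neighbors, with root in $B$, and
$$
\Omega_\iota=\prod_{\mathrm{depth}(v)<r}1_{\{K_{\iota v}=0\}}\frac{w(\deg_{\mathcal T}v)}{w(0)}\prod_{\mathrm{depth}(v)=r}\frac{w(K_{\iota v}+1)}{w(K_{\iota v})}.
$$

Put $\hat Y=x^\ell\sum_\iota\Omega_\iota/|\mathrm{Aut}\,\mathcal T|$, which is $O(n)$. Adding one edge changes $\hat Y$ by $O(1)$, because $O(D^\ell)$ embeddings pass through a given site. It also changes $Y$ by $O(1)$, because every affected root is reached from that edge by a short path through sites of bounded degree.

Taking $\Psi=Y-\hat Y$ in Eq. (C1) therefore gives $\mathbb E(Y-\hat Y)^2=O(n)$. The same holds conditionally on all edges with no endpoint within distance $rR$ of $B$. Hence $Y/n$ is close to $\hat Y/n$ with conditional probability tending to one.

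Suppose that $B$ is deep, with label $\alpha$, and that no failure of the degree estimate occurs nearby. Embeddings that use partial pairs or exceptional cells form a fraction $O(1/q+\sqrt\delta)$. For the others, we average cell by cell, using
$$
\frac{p_\alpha(0)}{w(0)}=\frac1{\mathcal W(c\mu_\alpha)},\qquad \sum_kp_\alpha(k)\frac{w(k+1)}{w(k)}=\mu_\alpha .
$$
Thus $\hat Y/n$ is arbitrarily close to
$$
\frac{c^\ell}{|\mathrm{Aut}\,\mathcal T|}\;\mu_\alpha^{\#\{v:\ \mathrm{depth}(v)=r\}}\prod_{\mathrm{depth}(v)<r}\frac{w(\deg_{\mathcal T}v)}{\mathcal W(c\mu_\alpha)} .
$$
This is the probability that the $r$-ball of $\mathbb T_\alpha$ is $\mathcal T$.

Finitely many trees suffice for accuracy $\epsilon_0$. A flaw therefore requires a failure of one of the two estimates in the block or next to it. Among $j$ flawed blocks, at least $j/C$ are well separated and have failures of the same kind. The conditional bounds multiply, which proves the lemma. ∎

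### 2. Proof of Theorem 1

Let $\alpha$ be stable. Take a limit point of $\mathbb P_V^\alpha$ along cubes, and then a limit point of its averages over translations. This is a state $P^\alpha$.

By Eq. (B4) and Lemma 6, each block is in the sea and unflawed with probability $1-o(1)$. In such a block, all but a fraction $O(1/T)$ of the boxes are deep. The $r$-ball under $P^\alpha$ is therefore within $2\epsilon_0$ of that of $\mathbb T_\alpha$. In particular, $\mathcal G_R$ has a subgradient at $y$ within $2\epsilon_0$ of $F_\alpha$.

Choose $\epsilon_0$ smaller than one tenth of the least gap between distinct values of $F_\alpha$. Since the pressures are continuous in $y$, each phase is stable on a closed subset of $[y_0-1/q,\,y_0+1/q]$. By Proposition 5, these subsets cover the interval.

The convex functions $\mathcal G_R$ converge to $\mathcal G$. For large $R$, every phase stable at the left endpoint therefore has minimal $F_\alpha$, and every phase stable at the right endpoint has maximal $F_\alpha$. By connectedness, two phases with different $F_\alpha$ are stable at a common point $y_R$. The derivative jumps there by at least half the least gap. Since $q$ can be arbitrarily large, this proves (i).

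With two phases, convergence of the convex functions also bounds the derivatives at $y_R\to y_0$ between $F_--o(1)$ and $F_++o(1)$. The point $y_R$ is the unique one at which $\mathcal G_R'$ crosses $(F_-+F_+)/2$, so it does not depend on the auxiliary parameters. Letting $\epsilon_0\to0$ gives $\mathcal G_R'(y_R\pm)\to F_\pm$. By monotonicity, the stable phase in the interval is $+$ for $y>y_R$ and $-$ for $y<y_R$.

Finally, take any state at such a $y$. By Eq. (A3), its spins form a Gibbs measure of the effective model that is invariant under block translations. The variational principle gives $\langle H(Q)\rangle\le-\psi\le C\epsilon nT^d$. By Lemma 1, the expected fraction of boxes that are not deep is at most $Cr^d\epsilon/\tau(\delta)$.

Lemma 6 then shows that the $r$-ball is within $2\epsilon_0$ of a mixture of those of $\mathbb T_+$ and $\mathbb T_-$. If $y>y_R$, then $\langle f(K_0)\rangle\ge F_+-2\epsilon_0$, so the weight of $\mathbb T_-$ is at most $C\epsilon_0$. The case $y<y_R$ is symmetric. This proves (ii). ∎

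### 3. Proof of Theorem 2

*Upper bounds.* The percolation probability is at most the probability of reaching graph distance $r$. By Griffiths' inequality, the magnetization is at most its value with all spins at distance $r$ fixed to $+1$. Both bounds depend only on the $r$-ball. Apply Theorem 1(ii) and let $r\to\infty$.

*Reduction to percolation.* The plus magnetization equals the percolation probability of the wired random-cluster measure. That measure dominates independent percolation with $t=\tanh\beta J$ [18]. It remains to prove the lower bound in Eq. (6) for the state $P^\alpha$ of the stable phase.

*Connections between boxes.* We use sprinkling, as in [19]. Assume $\theta_\alpha(t)>0$. Choose $t'<t$ with $\theta'=\theta_\alpha(t')>0$, and take $\epsilon_0<\theta'/10$. Color each edge red with probability $t'$ and blue with probability $t-t'$.

Call a site *heavy* if at least $r^{d+1}$ sites lie within red distance $r$ of it. A surviving supercritical Galton–Watson tree grows exponentially. For large $r$, the root of $\mathbb T_\alpha$ is thus heavy with probability at least $\theta'-\epsilon_0$.

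An $\alpha$-regular box then contains at least $(\theta'-4\epsilon_0)n$ heavy sites, except with probability $o(1)$ over the colors. To see this, restrict to a finite list of $r$-balls and apply Chebyshev's inequality. Each edge belongs to boundedly many balls from the list.

Let $B,B'$ be boxes sharing a face. Consider the red graph induced on the sites within distance $rR$ of them. At most $Cn/r$ of its components contain a heavy site of $B\cup B'$.

Given everything else, a pair of sites in $B\cup B'$ that is not joined by a red edge is joined by a blue one with probability at least $(t-t')/(Cn)$. Consider the divisions of these components into two classes, each with at least $\epsilon_0n$ heavy sites of $B\cup B'$. The probability that some such division is crossed by no blue edge is at most
$$
2^{Cn/r}\exp\big[-(t-t')\epsilon_0^2n/C\big].
$$
For large $r$, this tends to zero with $R$. Outside this event, if both boxes have the stated number of heavy sites, one colored component contains all but $\epsilon_0n$ of them.

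The bounds on these two new failures hold conditionally on the distant edges. We may therefore count them as flaws, and Lemma 6 remains valid.

*Connections between blocks.* Call a block *clean* if it is in the sea and unflawed. Fix a block $Q$ and a distance $L$, and take $V$ large. Suppose that no face-connected path of clean blocks joins $Q$ to distance $L$. Then a connected set of unclean blocks contains or surrounds $Q$.

Replace each part of this set that lies in a fill by the corresponding external contour. We obtain a connected set of some size $j$, within distance $j$ of $Q$, made of external contours and flawed blocks. One of these two parts has size at least $j/2$. By Eq. (B4) and Lemma 6, the probability is at most
$$
\sum_{j\ge1}C^j\big(e^{-\Theta j/4}+\chi^{j/2}\big)=o(1),
$$
uniformly in $L$.

A block in the sea has at most $Cr^d\kappa T^{d-1}/\tau(\delta)$ boxes that are not deep. For small $\kappa$, the argument of Lemma 2 gives a face-connected set of deep boxes that contains all but a fraction $\epsilon_0$ of the block. These sets are joined through deep boxes in consecutive clean blocks.

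Along a chain of such boxes, the large colored components of consecutive pairs overlap. Hence an expected fraction at least $\theta'-C\epsilon_0$ of the sites of $Q$ is connected to distance $L$.

This is a local statement, so it passes to $P^\alpha$. Let $L\to\infty$ at fixed $R$. Then let $R\to\infty$, $\epsilon_0\to0$ and $t'\uparrow t$. This proves Eq. (6), and with it Eq. (7). ∎
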